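# Optimal sample sizes and encodings for detecting monotone association in large ordinal tables

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many observations are needed to detect monotone association in an $I\times J$ table whose $L_1$ distance from independence is at least $\epsilon$. Local, continuation and global odds ratios define nine classical notions of monotone association. For all nine, we obtain the minimax sample size up to absolute constants, jointly in $I$, $J$ and $\epsilon$. Positive quadrant dependence is as hard to detect as arbitrary dependence. For stochastically ordered rows, the answer is the smaller of the unrestricted rate and $J^{4/5}\epsilon^{-2}+J^{6/7}\epsilon^{-10/7}$. When rows and columns are both stochastically ordered, the worst case over all table sizes is of exact order $\epsilon^{-2}\log^2(1/\epsilon)$, where the logarithm comes from Ornstein's non-inequality. The dimension-free rates are attained by distance covariance under one explicit encoding computed from the margins. We also obtain optimal sample sizes for feature screening with no bound on the number of categories.

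## 1 Introduction

Ordered categories arise whenever severity, education, income or opinion is recorded on a scale, and the association between two such variables is often monotone. Pearson's chi-squared test ignores the order. So do the distance covariance permutation test (Zhang, 2019) and the $U$-statistic permutation test (Berrett & Samworth, 2021), which were developed for large sparse tables. Zhang (2026) brought the order into categorical distance correlation (Székely et al., 2007) through general encodings. In that paper's simulations, ordinal and semicircle encodings outperformed one-hot encoding under monotone dependence. Its theory assumes fixed encodings and a bounded number of categories, and it leaves the optimal encoding open.

Behind this question lies a more basic one: how much can any method gain from monotonicity? Let $X$ and $Y$ have joint probabilities $\pi_{ij}$ and unknown margins $p_i$ and $q_j$. We measure dependence by a quantity that involves no encoding,

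$$\delta(\pi)=\sum_{i=1}^I\sum_{j=1}^J|\pi_{ij}-p_iq_j|.$$

Without restrictions on $\pi$, Diakonikolas & Kane (2016) proved that the sample size needed to distinguish independence from $\delta\ge\epsilon$ has order

$$N(I,J)=\frac{\sqrt{IJ}}{\epsilon^2}+\frac{\{IJ\max(I,J)\}^{1/3}}{\epsilon^{4/3}}.\tag{1}$$

They use the $L_1$ distance to the nearest product distribution, which lies between $\delta/3$ and $\delta$.

Testing rates are also known under smoothness (Berrett et al., 2021; Kim et al., 2022) and under shape restrictions on the probability mass function (Batu et al., 2004; Diakonikolas et al., 2015). Monotone association in the sense of Lehmann (1966) is a different assumption, since it leaves the margins arbitrary. Tests against such alternatives have a large literature, centered on tables of fixed size (Agresti & Coull, 2002; Colombi & Forcina, 2016). To our knowledge, their minimax sample sizes have not been determined.

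In this paper, we determine them for the whole classical hierarchy. The results are summarized below.

| Assumption on the alternative | Order of the minimax sample size |
|---|---|
| Positive quadrant dependence | $N(I,J)$ |
| $Y$ right-tail increasing in $X$ | $\min\{N(I,J),\ J^2\epsilon^{-2}\}$ |
| $Y$ stochastically increasing in $X$ | $\min\{N(I,J),\ J^{4/5}\epsilon^{-2}+J^{6/7}\epsilon^{-10/7}\}$ |
| Each variable stochastically increasing in the other (large tables) | $\epsilon^{-2}\log^2(1/\epsilon)$ |
| Totally positive survival function, including hazard rate and likelihood ratio ordering | $\epsilon^{-2}$ |

The lower bounds hold for all tests. The last two rates are attained by a single distance covariance permutation test, which needs no knowledge of $\epsilon$ or of the population margins.

Section 2 defines the classes and the encoding, and states the results on testing and screening. Section 3 compares the new encoding with fixed encodings. Section 4 discusses what remains open. The proofs are in the Appendix.

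## 2 Methods

### 2.1 Different notions of monotone association

Population tables are assumed to have positive entries, with no lower bound on their size. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants.

At a cut $i<I$, one can contrast three pairs of sets of rows $(A^-,A^+)$:

- local ($l$): $\{i\}$ and $\{i+1\}$;
- continuation ($c$): $\{i\}$ and $\{i+1,\dots,I\}$;
- global ($g$): $\{1,\dots,i\}$ and $\{i+1,\dots,I\}$.

Define pairs of sets of columns $(B^-,B^+)$ in the same way. For $s,t\in\{l,c,g\}$, let $\mathcal P_{st}$ be the class of tables satisfying

$$\pi(A^-\times B^-)\,\pi(A^+\times B^+)\ \ge\ \pi(A^-\times B^+)\,\pi(A^+\times B^-)$$

for all row pairs of type $s$ and column pairs of type $t$ (Douglas et al., 1990). The class grows as either index moves from $l$ to $c$ to $g$. In familiar terms:

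- $\mathcal P_{ll}$ consists of the totally positive (TP$_2$) tables.
- $\mathcal P_{lc}$ has rows that increase in the hazard rate order.
- $\mathcal P_{cc}$ has a TP$_2$ survival function $P(X\ge i,Y\ge j)$.
- $\mathcal P_{lg}$ has $P(Y>j\mid X=i)$ nondecreasing in $i$ (stochastically increasing).
- $\mathcal P_{cg}$ has $P(Y>j\mid X=i)\le P(Y>j\mid X>i)$ (right-tail increasing).
- $\mathcal P_{gg}$ consists of the positively quadrant dependent tables.

The other three classes are transposes of these. We also study $\mathcal M=\mathcal P_{lg}\cap\mathcal P_{gl}$, in which each variable is stochastically increasing in the other.

For a class $\mathcal P$, let $n^*(\mathcal P)$ be the smallest number of i.i.d. observations for which some test, possibly randomized, has level $0.05$ under independence and power at least $0.95$ at every $\pi\in\mathcal P$ with $\delta(\pi)\ge\epsilon$.

### 2.2 Distance covariance under the square-root encoding

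For encodings $\mathbf u_i$ and $\mathbf v_j$, the squared distance covariance is (Zhang, 2026, Lemma 1)

$$\mathrm{dCov}^2=\sum_{i,j,k,l}(\pi_{ij}-p_iq_j)(\pi_{kl}-p_kq_l)\,\|\mathbf u_i-\mathbf u_k\|\,\|\mathbf v_j-\mathbf v_l\|.\tag{2}$$

Let $F_i=P(X\le i)$ and $G_j=P(Y\le j)$. We define the one-dimensional *square-root encoding* by

$$\mathbf u_i=\frac{1}{\sqrt{1-F_{i-1}}+\sqrt{1-F_i}}-\frac{1}{\sqrt{F_{i-1}}+\sqrt{F_i}}.\tag{3}$$

This is the average of $a(t)=\{(1-t)^{-1/2}-t^{-1/2}\}/2$ over $(F_{i-1},F_i)$. In a sample, we compute (3) for the nonempty categories from the empirical margins. We use three tests.

- $\mathsf T_1$ is the level $0.01$ permutation test based on the plug-in estimate of (2), with both variables square-root encoded.
- $\mathsf T_2$ is the same test, except that $Y$ has the equally spaced encoding $\mathbf v_j=j/J$.
- $\mathsf T_0$ is the test of Diakonikolas & Kane (2016), repeated with a majority vote so that both errors are at most $0.01$. It needs $CN(I,J)$ observations.

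Permutations preserve the margins, so $\mathsf T_1$ and $\mathsf T_2$ are valid at every sample size.

Given $(X,Y)=(i,j)$, let $(U,V)$ be uniform on $(F_{i-1},F_i)\times(G_{j-1},G_j)$. With $b(t)=(1-t)^{-1/8}-t^{-1/8}$, define two measures of trend,

$$\kappa_1=E\{b(U)b(V)\},\qquad \kappa_2=E\{b(U)\,Y/J\}.$$

Lemma 1 shows that the permutation tests detect trend at the parametric rate, uniformly over all tables (proof in 5.1).

**Lemma 1.** *Let $r\in\{1,2\}$. Under the population version of the encodings in $\mathsf T_r$, we have $|\kappa_r|\le C\,\mathrm{dCov}$. Moreover, $\mathsf T_r$ has power at least $0.99$ whenever $n\kappa_r^2\ge C$.*

The next two lemmas bound the dependence that a monotone table can hide behind a small trend (proofs in 5.2 and 5.3).

**Lemma 2.** *For all $I$ and $J$:*

(a) *if $\pi\in\mathcal P_{cc}$, then $\delta\le256\,\kappa_1$;*

(b) *if $\pi\in\mathcal M$, then $\delta\le C\kappa_1\log(e+1/\kappa_1)$, where the right side is $0$ if $\kappa_1=0$;*

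(c) *if $\pi\in\mathcal P_{cg}$, then $\delta\le32J\kappa_2$.*

**Lemma 3.** *Let $k\ge1$ be an integer, $0<\epsilon\le1$ and $M=\lceil400k/\epsilon\rceil$. From $n$ observations of $X$, one can form at most $4k+1$ groups of adjacent rows with the following property. If $\pi\in\mathcal P_{lg}$, then with probability at least $1-2Me^{-n/(8M)}$, the table $\pi^\circ$ obtained by merging each group satisfies*

$$\delta(\pi)\le\delta(\pi^\circ)+\frac{\epsilon}{10}+\frac{CJ\kappa_2(\pi)}{k}.$$

### 2.3 Optimal sample sizes

Our first main result covers all nine classes, up to transposition (proof in 5.4).

**Theorem 1.** *For all $I,J\ge2$ and $0<\epsilon\le10^{-3}$,*

$$\begin{aligned}
n^*(\mathcal P_{st})&\asymp\epsilon^{-2}\qquad\text{for } s,t\in\{l,c\},\\
n^*(\mathcal P_{lg})&\asymp\min\Big\{N(I,J),\ \frac{J^{4/5}}{\epsilon^2}+\frac{J^{6/7}}{\epsilon^{10/7}}\Big\},\\
n^*(\mathcal P_{cg})&\asymp\min\Big\{N(I,J),\ \frac{J^2}{\epsilon^2}\Big\},\\
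n^*(\mathcal P_{gg})&\asymp N(I,J).
\end{aligned}$$

*The first rate is attained by $\mathsf T_1$. The second term in the minimum is attained by $\mathsf T_2$ for $\mathcal P_{cg}$. For $\mathcal P_{lg}$, it is attained by combining $\mathsf T_2$ with $\mathsf T_0$ applied after merging rows.*

**Remark 1.** The exponents $4/5$ and $6/7$ come from a balance. If stochastically ordered rows change their fine pattern $k$ times, they create a trend of size $k\epsilon/J$, which becomes visible after $J^2/(k\epsilon)^2$ observations. The patterns themselves become visible after $N(k,J)$ observations. The hardest tables make these two numbers equal.

**Remark 2.** For the smallest class $\mathcal P_{ll}$, the rate $\epsilon^{-2}$ can also be deduced from the expression of Kendall's tau through $2\times2$ minors (Nelsen, 1992). That argument needs all the minors to be nonnegative, so it does not apply to the other classes.

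Requiring stochastic ordering in both directions removes the polynomial dependence on the table size, but it does not restore the parametric rate (proof in 5.5).

**Theorem 2.** *For all $I,J\ge2$ and $0<\epsilon\le10^{-3}$, the test $\mathsf T_1$ attains*

$$n^*(\mathcal M)\le C\epsilon^{-2}\log^2(1/\epsilon).$$

*If $\min(I,J)\ge\exp\{C\log^2(1/\epsilon)\}$, then also $n^*(\mathcal M)\ge c\,\epsilon^{-2}\log^2(1/\epsilon)$.*

**Remark 3.** A table belongs to $\mathcal M$ exactly when the distribution function of $(U,V)$ is concave in each variable. This controls its two pure second derivatives, whereas $\delta$ depends on the mixed derivative. Ornstein (1962) showed that the former do not control the latter in $L_1$, and Conti et al. (2005) exhibited this failure for separately convex functions. Theorem 2 gives its statistical cost.

### 2.4 Application to high-dimensional feature screening

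Let $X^1,\dots,X^S$, $S\ge2$, be ordinal features with arbitrary dependence among themselves. Let $\mathcal S_T$ be the possibly empty set of features that depend on $Y$. We assume only the following condition.

(C) For each feature in $\mathcal S_T$, possibly after reversing its categories, its table with $Y$ belongs to $\mathcal P$ and has $\delta\ge\epsilon$.

Split the sample into $\lceil3\log(20S)\rceil$ batches of equal size, discarding any remainder. Let $\widehat{\mathcal S}$ contain the features for which $\mathsf T_1$ rejects in more than half of the batches. This procedure is rate optimal (proof in 5.6).

**Theorem 3.** *Let $0<\epsilon\le10^{-3}$. Put $n_0=\epsilon^{-2}$ if $\mathcal P=\mathcal P_{cc}$, and $n_0=\epsilon^{-2}\log^2(1/\epsilon)$ if $\mathcal P=\mathcal M$. Under (C), if $n\ge Cn_0\log S$, then $P(\widehat{\mathcal S}=\mathcal S_T)\ge0.95$, whatever the numbers of categories. If $n\le cn_0\log S$, no procedure has this guarantee.*

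## 3 Comparison of encodings

Screening by distance correlation works when substantial dependence forces $\mathrm{dCor}$ away from zero. The square-root encoding has this property on $\mathcal P_{cc}$ and $\mathcal M$, uniformly in the table size. Every encoding chosen without reference to the margins lacks it, including the one-hot, ordinal and semicircle encodings (proof in 5.7).

**Theorem 4.**

(a) *Under the square-root encoding, $\delta\le C\,\mathrm{dCor}$ on $\mathcal P_{cc}$, and $\delta\le C\,\mathrm{dCor}\,\log(e+1/\mathrm{dCor})$ on $\mathcal M$.*

(b) *For every $\theta>0$, there is an $I_0$ with the following property. For any $I\ge I_0$ and any distinct points $\mathbf u_1,\dots,\mathbf u_I$ in a Euclidean space, some $I\times2$ table in $\mathcal P_{ll}$ has $\delta>1/2$ and $\mathrm{dCor}^2<\theta$.*

## 4 Discussion and conclusions

The value of order in a sparse table depends strongly on what is meant by monotone association. For $J\times J$ tables and fixed $\epsilon$, the required sample size has order $J$ under quadrant dependence and $J^{6/7}$ under stochastic ordering of the rows. It is bounded when rows and columns are both ordered. On $\mathcal P_{cc}$, and on $\mathcal M$ for large tables, no encoding or other test improves on the square-root encoding by more than a constant factor.

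Three questions remain. First, for $\mathcal M$ and tables below the size threshold in Theorem 2, our bounds differ by the factor $\log^2(1/\epsilon)$. Second, our optimal test for $\mathcal P_{lg}$ combines two statistics, and we do not know whether one pair of encodings suffices. Third, these are worst-case results with unoptimized constants. We have not compared the encodings numerically in small samples.

## 5 Appendix

Write $\omega(t)=\min(t,1-t)$ and

$$H(u,v)=P(U\le u,V\le v)-uv=P(U>u,V>v)-(1-u)(1-v).$$

The function $H$ is continuous, vanishes on the boundary of the unit square, and is bilinear on each cell. Its mixed derivative $h$ equals $\pi_{ij}/(p_iq_j)-1\ge-1$ on cell $(i,j)$. Hence $\delta=\iint|h|=2\iint h_-$, where $h_-=\max(-h,0)$. Hoeffding's covariance identity gives

$$\kappa_1=\iint H(u,v)b'(u)b'(v)\,du\,dv,\qquad \kappa_2=\frac1J\sum_{j<J}\int H(u,G_j)b'(u)\,du.\tag{4}$$

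In all our classes, $H\ge0$.

If a distribution $\nu'$ on $\{1,\dots,J\}$ is stochastically larger than $\nu$, then

$$\|\nu'-\nu\|_1\le2\{\mathrm{mean}(\nu')-\mathrm{mean}(\nu)\}.\tag{5}$$

Indeed, the gaps $D_j\ge0$ between the two distribution functions sum to the difference of the means, and $|\nu'_j-\nu_j|\le D_j+D_{j-1}$.

### 5.1 Proof of Lemma 1

*The deterministic bound.* This step allows zero cells, so it also applies to the empirical table. Let $w_i=\mathbf u_{i+1}-\mathbf u_i$ and $\tilde w_j=\mathbf v_{j+1}-\mathbf v_j$. Substitute $|\mathbf u_i-\mathbf u_k|=\sum_\ell w_\ell(1_{i\le\ell}-1_{k\le\ell})^2$ and its analogue for $\mathbf v$ into (2). Since $\pi_{ij}-p_iq_j$ has zero row and column sums,

$$\mathrm{dCov}^2=4\sum_{i<I}\sum_{j<J}H(F_i,G_j)^2\,w_i\tilde w_j.\tag{6}$$

Let $e_i$ be the piecewise linear function equal to $1$ at $F_i$ and $0$ at the other grid points. Integration by parts gives $w_i=\int e_ia'$. By convexity, $H^2$ is at most the bilinear interpolation of its grid values. For the encodings in $\mathsf T_1$ and $\mathsf T_2$, respectively, we obtain

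$$\mathrm{dCov}^2\ge4\iint H^2a'(u)a'(v)\,du\,dv,\qquad \mathrm{dCov}^2\ge\frac4J\sum_{j<J}\int H(u,G_j)^2a'(u)\,du.$$

The function $(b')^2/a'\asymp\omega^{-3/4}$ is integrable. Thus (4) and the Cauchy–Schwarz inequality give $|\kappa_r|\le C\,\mathrm{dCov}$.

*The critical value.* For either encoding and an independent copy $X'$ of $X$,

$$\sum_iF_i(1-F_i)w_i=\tfrac12E|\mathbf u_X-\mathbf u_{X'}|\le E|\mathbf u_X|\le1.\tag{7}$$

Under random permutation, the hypergeometric variance formula shows that the empirical version of $H(F_i,G_j)^2$ has mean $\widehat F_i(1-\widehat F_i)\widehat G_j(1-\widehat G_j)/(n-1)$. By (6) and (7), the permutation mean of the statistic is at most $4/(n-1)$. By Markov's inequality, the test rejects whenever

$$\widehat{\mathrm{dCov}^2}\ge400/(n-1).\tag{8}$$

*Estimation of the trend.* We show that

$$E|\kappa_r(\widehat\pi)-\kappa_r(\pi)|\le Cn^{-1/2}.\tag{9}$$

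Attach a pair $(U_g,V_g)$ to observation $g$, independently for each $g$, and let $r_g$ and $s_g$ be their ranks. Let $b_n(r)$ be the average of $b$ over $((r-1)/n,r/n)$. Given the categorical data, $r_g$ and $s_g$ are independent and uniform over the ranks occupied by the corresponding categories. Therefore

$$\kappa_1(\widehat\pi)=E\Big\{\frac1n\sum_gb_n(r_g)b_n(s_g)\,\Big|\,\text{data}\Big\}.$$

The same formula holds for $\kappa_2$, with $Y_g/J$ in place of $b_n(s_g)$.

Consider $f(t)=t^{-1/8}$. Its average over $((r-1)/n,r/n)$ is $f(t_r)$ for a point $t_r\ge r/(3n)$ of that interval. For the $r$th order statistic,

$$|f(U_{(r)})-f(t_r)|\le f(U_{(r)})\,|1-U_{(r)}/t_r|.$$

The moments of the beta distribution give $\|f(U_{(r)})\|_6\le C(n/r)^{1/8}$ and $\|1-U_{(r)}/t_r\|_2\le Cr^{-1/2}$. By Hölder's inequality,

$$\frac1n\sum_rE|f(U_{(r)})-f(t_r)|^{3/2}\le Cn^{-13/16}\sum_{r\le n}r^{-15/16}\le Cn^{-3/4}.$$

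By reflection, it follows that $\|b_n(r_g)-b(U_g)\|_{3/2}\le Cn^{-1/2}$, and likewise for $V_g$. Both $b_n(s_g)$ and $b(U_g)$ have bounded third absolute moments. Another application of Hölder's inequality gives

$$E|b_n(r_g)b_n(s_g)-b(U_g)b(V_g)|\le Cn^{-1/2}.$$

Finally, $\mathrm{Var}\{b(U)b(V)\}\le\int b^4<\infty$. This proves (9) for $\kappa_1$. The same argument applies to $\kappa_2$ because $Y/J\le1$.

If $n\kappa_r^2$ is large enough, (9) gives $|\kappa_r(\widehat\pi)|\ge|\kappa_r|/2$ with probability at least $0.99$. The deterministic bound then implies (8). ∎

### 5.2 Proof of Lemma 2

(a) Let $W(u,v)=P(U>1-u,V>1-v)$. Since $W$ is bilinear on each cell, $WW_{uv}-W_uW_v$ is constant there. It is a positive multiple of the corresponding adjacent minor of the survival function, so it is nonnegative. Hence $\log W$ is supermodular on $(0,1]^2$.

Comparison with $W(u,1)=u$ shows that $W(u,v)/u$ is nonincreasing in $u$. The same holds with the variables exchanged. Consequently $W\ge uv$, and both

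$$\alpha_1=1-uW_u/W\qquad\text{and}\qquad\alpha_2=1-vW_v/W$$

lie in $[0,1]$. It follows that

$$W_{uv}\ge\frac{W_uW_v}{W}=\frac{W}{uv}(1-\alpha_1)(1-\alpha_2)\ge1-\alpha_1-\alpha_2.$$

Thus $\delta\le2\iint(\alpha_1+\alpha_2)$. Now $\alpha_1=-u\,\partial_u\log\{W/(uv)\}$, and this logarithm is bounded in $u$ and vanishes at $u=1$. Integrating by parts, and treating $\alpha_2$ in the same way,

$$\delta\le4\iint\log\frac{W}{uv}\le4\iint\frac{H(u,v)}{(1-u)(1-v)}\le256\,\kappa_1.$$

The last step uses $(1-t)^{-1}\le8b'(t)$.

(b) We use the Calderón–Zygmund weak-type inequality for the second-order Riesz transform (Stein, 1970, Chapters II and III). It states that for $g\in C_c^\infty(\mathbb R^2)$ and $\lambda>0$,

$$\big|\{|g_{xy}|>\lambda\}\big|\le C\lambda^{-1}\|g_{xx}+g_{yy}\|_1.\tag{10}$$

Kazaniecki & Wojciechowski (2022) use weak type in a similar way to obtain a logarithmic bound for trigonometric polynomials.

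Suppose $f$ is continuous and piecewise bilinear on $[-1,2]^2$, concave in each variable, and $0\le f\le M$. Mollify $f$ at a small scale. By concavity, on $[-1/2,3/2]^2$ its first derivatives are bounded by $CM$. Its pure second derivatives have constant sign, so their $L_1$ norms there are also at most $CM$. Multiply by a fixed smooth cutoff that is supported in this square and equals $1$ on $[0,1]^2$, and apply (10). Removing the mollification by Fatou's lemma gives

$$\big|\{|f_{xy}|>\lambda\}\cap[0,1]^2\big|\le CM/\lambda.\tag{11}$$

Partition $(0,1)$, up to endpoints, into the intervals $[\ell,2\ell]$ and $[1-2\ell,1-\ell]$, for $\ell=1/4,1/8,\dots$. Let $B$ be a product of two such intervals. Let $B^*\subset[0,1]^2$ be the concentric rectangle with sides three times as long.

For $\pi\in\mathcal M$, the function $H$ is nonnegative and concave in each variable. A nonnegative concave function on $[0,1]$ satisfies

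$$f(u)\ge f(u')\min\{u/u',\,(1-u)/(1-u')\}.$$

Using this in each variable and then (4),

$$\sup_{B^*}H\le9\inf_BH\le C\kappa_1|B|^{1/8}.$$

Rescale $B$ to the unit square and apply (11). The factors of $|B|$ from the area and from the mixed derivative cancel, so

$$\big|\{|h|>\lambda\}\cap B\big|\le\min\{|B|,\ C\kappa_1|B|^{1/8}/\lambda\}\le|B|^{1/8}\min\{1,\ C\kappa_1/\lambda\}.$$

Since $\sum_B|B|^{1/8}<\infty$ and $h_-\le1$,

$$\delta=2\int_0^1\big|\{h_->\lambda\}\big|\,d\lambda\le C\int_0^1\min\{1,C\kappa_1/\lambda\}\,d\lambda\le C\kappa_1\log(e+1/\kappa_1).$$

(c) Let $\nu(u)$ and $\bar\nu(u)$ be the distributions of $Y$ given $U=u$ and given $U>u$. Then $\bar\nu(0)=q$ and $\bar\nu'=(\bar\nu-\nu)/(1-u)$. With $d(u)=\|\bar\nu(u)-\nu(u)\|_1$,

$$\delta=\int_0^1\|\nu(u)-q\|_1\,du\le\int_0^1\Big\{d(u)+\int_0^u\frac{d(s)}{1-s}\,ds\Big\}du=2\int_0^1d(u)\,du.$$

For $\pi\in\mathcal P_{cg}$, the distribution $\bar\nu(u)$ is stochastically larger than $\nu(u)$. By (5) and (4),

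$$\delta\le4\int_0^1\{E(Y\mid U>u)-EY\}\,du=4\sum_{j<J}\int_0^1\frac{H(u,G_j)}{1-u}\,du\le32J\kappa_2.\qquad∎$$

### 5.3 Proof of Lemma 3

Let $\Psi(t)=t^{1/8}+1-(1-t)^{1/8}$, which increases from $0$ to $2$. Row $i$ forms a group by itself if $\lfloor k\Psi(\widehat F_{i-1})\rfloor<\lfloor k\Psi(\widehat F_i)\rfloor$. The other groups are the maximal runs of the remaining rows. There are at most $4k+1$ groups.

Divide the range of $U$ into $M$ equal intervals. By Chernoff's bounds, with the stated probability each has empirical mass between $1/(2M)$ and $2/M$. On this event, every set $A$ of consecutive rows satisfies

$$p(A)\le2\widehat p(A)+\frac{\epsilon}{100k},\qquad \widehat p(A)\le2p(A)+\frac{\epsilon}{100k}.\tag{12}$$

Suppose the cut between rows $\ell$ and $\ell+1$ splits a group $A$ into $A^-$ and $A^+$. The function $\Psi(\widehat F)$ increases by less than $1/k$ across $A$. By concavity of $t^{1/8}$,

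$$\widehat p(A^-)\le8\widehat F_\ell^{7/8}/k,\qquad \widehat p(A^+)\le8(1-\widehat F_\ell)^{7/8}/k.$$

If $\omega(F_\ell)\ge\epsilon/100$, then (12) gives

$$\frac{p(A^-)p(A^+)}{p(A)}\le\min\{p(A^-),p(A^+)\}\le\frac Ck\,\omega(F_\ell)^{7/8}.\tag{13}$$

Let $\nu_i$ be the distribution of $Y$ in row $i$, and let $\mu_i$ be its mean. By the triangle inequality,

$$\delta(\pi)-\delta(\pi^\circ)\le\sum_A\frac1{p(A)}\sum_{i,i'\in A}p_ip_{i'}\|\nu_i-\nu_{i'}\|_1.$$

The rows with $F_i<\epsilon/100$ or $F_{i-1}>1-\epsilon/100$ have total mass at most $\epsilon/50$. Pairs involving such a row contribute at most $4\epsilon/50$.

For any other pair $i<i'$, all cuts between the two rows satisfy (13). Also, (5) gives $\|\nu_i-\nu_{i'}\|_1\le2\sum_{i\le\ell<i'}(\mu_{\ell+1}-\mu_\ell)$. These pairs therefore contribute at most

$$\frac Ck\sum_\ell\omega(F_\ell)^{7/8}(\mu_{\ell+1}-\mu_\ell).$$

This is at most $CJ\kappa_2/k$, because

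$$J\kappa_2=\sum_\ell(\mu_{\ell+1}-\mu_\ell)\int_{F_\ell}^1b\qquad\text{and}\qquad\int_t^1b=\tfrac87\{t^{7/8}+(1-t)^{7/8}-1\}\ge c\,\omega(t)^{7/8}.\qquad∎$$

### 5.4 Proof of Theorem 1

Put

$$R_1=J^{4/5}\epsilon^{-2},\qquad R_2=J^{6/7}\epsilon^{-10/7},\qquad R=R_1+R_2,\qquad k_*=\frac{J}{\epsilon\sqrt R}.$$

Then $1<k_*\le J^{3/5}$, and substitution in (1) gives

$$N(k_*,J)=R_1^{5/4}R^{-1/4}+R_2^{7/6}R^{-1/6}\asymp R.\tag{14}$$

*Upper bounds.* The test $\mathsf T_0$ gives $CN(I,J)$ for every class. Lemmas 1 and 2 give $C\epsilon^{-2}$ for $\mathcal P_{cc}$ and its subclasses, and $CJ^2\epsilon^{-2}$ for $\mathcal P_{cg}$.

For $\mathcal P_{lg}$, take $k=\lceil k_*\rceil$ and two independent samples of size $C_1R$, where $C_1$ is a large constant. Use the first to form the groups in Lemma 3. Since $M\le CR^{3/4}$, the failure probability is at most $CM^4/(C_1R)^3\le0.01$.

On the second sample, run $\mathsf T_2$ on the original table and $\mathsf T_0$ on the merged table with separation $\epsilon/2$. Reject if either rejects. The level is at most $0.02$, and the sample is large enough for $\mathsf T_0$ by (14). If $\delta(\pi)\ge\epsilon$, Lemma 3 gives either $\delta(\pi^\circ)\ge\epsilon/2$ or

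$$\kappa_2\ge c\epsilon k/J\ge c/\sqrt R.$$

In either case, one of the two tests has power at least $0.99$. Hence $n^*(\mathcal P_{lg})\le CR$.

*Preliminary lower bounds.* Splitting a row or column into adjacent proportional parts preserves $\delta$ and all our classes. Samples from the split table can be simulated from the original ones. Thus $n^*$ is nondecreasing in $I$ and $J$.

The $2\times2$ table with diagonal entries $(1+\epsilon)/4$ and off-diagonal entries $(1-\epsilon)/4$ belongs to every class. It has $\delta=\epsilon$ and chi-squared divergence $\epsilon^2$ from the uniform table. Hence $n^*\ge c\epsilon^{-2}$ for every class. This proves the first line of the theorem, and the second and third lines when $J\le3$.

For $J\ge4$, we use the paired perturbations of Paninski (2008) and the mixture of heavy and light categories of Diakonikolas & Kane (2016). We then add a trend that makes the table monotone but is too small to detect. The following version of their calculation allows for this trend.

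**Lemma 4.** *Let $K,d\ge1$ and $n\ge100$ be integers, and let $0<\beta\le1/5$ and $0\le z\le1$. Let $\nu$ be a positive vector of total mass at most $3$. Let $f$ be a random vector with $|f|\le1$ and $\sum\nu f=0$. Suppose that, for an independent copy $f'$, the sum $\sum\nu ff'$ is distributed as $z$ plus an average of $d$ independent uniform signs. Put*

$$N_1=\sqrt{dK}/\beta^2,\qquad N_2=(dK^2/\beta^4)^{1/3}.$$

*Assume $n\beta^2z\le c_0$ and $n\le c_0\max(N_1,N_2)$, where $c_0$ is a small absolute constant. Then there are i.i.d. pairs $(w_r,\rho_r)$, $r\le K$, with $w_r>0$, $0\le\rho_r\le1/2$ and $w_r\rho_r\le\beta/K$, such that:*

(i) *With probability at least $0.9$, we have $\sum w_r\le2$ and $\sum w_r\rho_r\ge\beta/4$.*

(ii) *Let $f_1,\dots,f_K$ be independent copies of $f$, independent of the pairs. Consider $K$ blocks of conditionally independent Poisson counts, with means either $nw_r\nu$ or $nw_r\nu(1+\rho_rf_r)$. The two unconditional laws are within $0.1$ in total variation.*

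*Proof.* For product Poisson laws indexed by their mean vectors,

$$\sum\frac{P_\lambda P_{\lambda'}}{P_\mu}=\exp\sum\frac{(\lambda-\mu)(\lambda'-\mu)}{\mu}.\tag{15}$$

Also, $E\exp(t\sum\nu ff')\le\exp\{tz+t^2/(2d)\}$ for $t\ge0$.

If $N_1\ge N_2$, take $(w_r,\rho_r)=(1/K,\beta)$. Then (i) is immediate. By (15), the chi-squared divergence between the two laws satisfies

$$\log(1+\chi^2)\le n\beta^2z+\frac{n^2\beta^4}{2dK}\le2c_0.$$

If $N_1<N_2$, the identity $N_1^2=N_2^3/K$ gives $n\le N_2<K$. Let $(w_r,\rho_r)=(1/n,0)$ with probability $s=n/(2K)$, and $(2\beta/K,1/2)$ otherwise. By Chebyshev's inequality, the first outcome occurs at most $3n/4$ times with probability at least $1-8/n$. This proves (i).

Put $x=2n\beta/K\le1$ and $t=x^2/4$. Both laws of one block contain the component $sP_\nu$. By (15), their chi-squared divergence is at most

$$\frac1s\sum\frac{\big(E_fP_{x\nu(1+f/2)}-P_{x\nu}\big)^2}{P_\nu}
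=\frac{e^{(1-x)^2\sum\nu}}{s}\Big(Ee^{t\sum\nu ff'}-1\Big)
\le\frac Cs\Big(tz+\frac{t^2}d\Big).$$

For all $K$ blocks together,

$$\log(1+\chi^2)\le C\Big(n\beta^2z+\frac{n^3\beta^4}{dK^2}\Big)\le Cc_0.$$

In both cases, (ii) follows because total variation is at most $\sqrt{\chi^2}/2$. ∎

*The tables.* Let $\beta=144\epsilon<1/5$ and $L=\lfloor(J-2)/2\rfloor\ge J/5$. We build arrays with $k+1$ rows and $2L+2$ columns.

Row $i$ has weight $x_i$, where $x_{k+1}=1$. The first and last columns have weight $1$. The other columns form $L$ adjacent pairs, and both columns of pair $\ell$ have weight $y_\ell/2$. The null array is the product of the row and column weights.

To obtain the alternative array, make two changes:

- For $i\le k$, multiply the two cells of pair $\ell$ in row $i$ by $1\pm\rho_{i\ell}\sigma_{i\ell}$, where the $\sigma_{i\ell}$ are independent uniform signs.
- In every row $i$, multiply the first cell by $1-\tau_i$ and the last by $1+\tau_i$.

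Row totals are unchanged. Dividing either array by its total $Z$ gives a table. In the alternative table, for each column cut $j$,

$$\Big(2+\sum_\ell y_\ell\Big)P(Y>j\mid X=i)=\gamma_j+\tau_i+e_{ij},\tag{16}$$

where $\gamma_j$ does not depend on $i$, $e_{k+1,j}=0$, and $|e_{ij}|\le\max_\ell y_\ell\rho_{i\ell}/2$ for $i\le k$. We use three designs.

*Design A, for $\mathcal P_{lg}$ with $k+1\le\min(I,J)$.* Take $x_i=1/k$ for $i\le k$, and $(y_\ell,\rho_{i\ell})=(w_\ell,\rho_\ell)$. The column pairs are the blocks of Lemma 4, with $K=L$, $d=k$, $z=0$ and $\sum\nu=2$. Here $f$ is $\pm\sigma_{i\ell}$ in rows $i\le k$ and zero in the last row. Take $\tau_i=i\beta/L<1$. Since $|e_{ij}|\le\beta/(2L)$, expression (16) is nondecreasing in $i$.

*Design B, for $\mathcal P_{cg}$ with $k+1=I\le J$.* Use the same weights and blocks. Take $\tau_i=-\beta/(2L)$ for $i\le k$, and $\tau_{k+1}=\beta/L$.

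*Design C, for $\mathcal P_{cg}$ with $k+1=I>J$.* Take $y_\ell=1/L$. For $i\le k$, take $(x_i,\rho_{i\ell})=(w_i,\rho_i)$ and $\tau_i=-\rho_i/(2L)$. Again $\tau_{k+1}=\beta/L$. Now the first $k$ rows are the blocks. The vector $f$ is $\pm\sigma_{i\ell}$ on the pairs and $\pm1/(2L)$ on the two end cells. Thus $K=k$, $d=L$, $z=1/(2L^2)$ and $\sum\nu=3$.

In Designs B and C, we have $\tau_i+e_{ij}\le0$ for $i\le k$, and

$$\sum_{i\le k}x_i|\tau_i+e_{ij}|\le\beta/L=x_{k+1}\tau_{k+1}.$$

So, for every $i\le k$, the weighted average of $\tau_{i'}+e_{i'j}$ over $i'>i$ is nonnegative. By (16), the table belongs to $\mathcal P_{cg}$.

*Distance from independence.* In all designs $Z\ge3$. On the event in Lemma 4(i), we also have $Z\le9$ and $p_{k+1}\ge1/3$. Let $D_{i\ell}$ be the difference between the two cell probabilities of pair $\ell$ in row $i$, and let $D_\ell=\sum_iD_{i\ell}$. Then

$$\delta\ge\sum_{i,\ell}|D_{i\ell}-p_iD_\ell|.$$

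Since $D_{k+1,\ell}=0$, the last row gives $\sum_\ell|D_\ell|\le3\delta$. Therefore

$$4\delta\ge\sum_{i,\ell}|D_{i\ell}|=\frac1Z\sum_rw_r\rho_r\ge\frac{\beta}{36},$$

so $\delta\ge\epsilon$.

*Indistinguishability.* Observe Poisson counts whose means are $n$ times the array. The cells outside the blocks have deterministic means and are independent of the blocks. By (15), they contribute at most $Cn(k\beta/L)^2$ to $\log(1+\chi^2)$ in Design A, and at most $Cn(\beta/L)^2$ in Designs B and C. By Lemma 4, the null and alternative laws are within $0.2$ in total variation if $n\ge100$ and

$$n\le c\min\{N(k,J),\,J^2/(k\epsilon)^2\}\quad\text{(Design A)},\qquad n\le c\min\{N(I,J),\,J^2/\epsilon^2\}\quad\text{(Designs B, C)}.\tag{17}$$

Suppose a test with $n$ observations had both errors at most $0.05$. Arrange the Poisson sample in random order and apply the test to its first $n$ points, accepting if there are fewer. Since $Z\ge3$, the latter event has probability at most $0.01$. The rejection probability would be at most $0.05$ under the null law and at least $0.84$ under the alternative law, a contradiction.

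Thus the right sides of (17) are lower bounds for $n^*$. When a right side is below $100$, the same conclusion follows from $n^*\ge1$ after reducing $c$. This proves the result for $\mathcal P_{cg}$.

For $\mathcal P_{lg}$, take $k+1=\min(I,\lceil k_*\rceil)$. Then $\min(I,k_*)/2\le k\le k_*$. Hence $J^2/(k\epsilon)^2\ge R$, and (14) gives $N(k,J)\ge c\min\{N(I,J),R\}$.

Finally, $\mathcal P_{gg}$ is closed under transposition, so we may assume $I\le J$. It contains $\mathcal P_{cg}$, and $N(I,J)\le2J/\epsilon^2$. The lower bound for $\mathcal P_{cg}$ therefore gives $n^*(\mathcal P_{gg})\ge cN(I,J)$. ∎

### 5.5 Proof of Theorem 2

By Lemma 2(b), $\delta\ge\epsilon$ implies $\kappa_1\ge c\epsilon/\log(1/\epsilon)$. Lemma 1 then gives the upper bound.

For the lower bound, put $m=\lfloor\log_2(1/\epsilon)\rfloor$. We may assume $m\ge640$, since otherwise $n^*\ge c\epsilon^{-2}$ suffices. We adapt the Riesz product construction of Kazaniecki & Wojciechowski (2022). Positivity of the product will give stochastic ordering, and random phases will hide the dependence.

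*An alternating sum.* Fix a smooth $1$-periodic function $g$ with mean zero and $|g|\le1$. Choose it to take each of the values $-1$, $0$ and $1$ on at least a quarter of its period. Define

$$g_r=g(\theta_r),\qquad \Pi_r=\prod_{s\le r}(1+g_s),\qquad A_r=\sum_{s\le r}(-1)^s\Pi_{s-1}g_s,$$

with $\Pi_0=1$ and $A_0=0$. If $\theta_1,\dots,\theta_m$ are independent and uniform on $[0,1]$, then

$$E|A_m|\ge(m-1)/8.\tag{18}$$

This is an inequality of the type proved by Latała (2014), and our choice of $g$ allows a direct proof. For $2\le r\le m$, consider the disjoint events

$$E_r=\{\Pi_{r-2}>0,\ g_{r-1}\in\{0,1\},\ g_r=-1\}.$$

On $E_r$ we have $A_m=A_{r-2}+(-1)^{r-1}\Pi_{r-2}(1+2g_{r-1})$. Given the first $r-2$ variables, the two possible values differ by $2\Pi_{r-2}$, and each case has probability at least $1/16$. Thus $E(|A_m|1_{E_r})\ge E\Pi_{r-2}/8=1/8$, which proves (18).

*A function with a large mixed derivative.* Let $\tilde g$ be the periodic function with mean zero and $\tilde g''=-g$. Fix a smooth $\zeta$, compactly supported in $(0,1)^2$, with $0\le\zeta\le1$ and $\iint\zeta\ge1/2$. Let $K=K_04^m$, where $K_0$ is a large absolute integer. For phases $\xi\in[0,1]^m$, set

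$$\theta_r=K^r\{x+(-1)^ry\}+\xi_r,\qquad \varphi_\xi(x,y)=\zeta(x,y)\sum_{r=1}^mK^{-2r}\,\Pi_{r-1}\,\tilde g(\theta_r).$$

Each derivative of order $j\le3$ of $\zeta\Pi_{r-1}$ is bounded by $C2^rK^{j(r-1)}$. So, in a second derivative of $\varphi_\xi$, the terms that do not differentiate $\tilde g(\theta_r)$ twice sum to $O(2^m/K)$. Since $\sum_r\Pi_{r-1}g_r=\Pi_m-1$, uniformly in $\xi$ we have

$$\varphi_{xx}=\zeta(1-\Pi_m)+O(2^m/K),\qquad \varphi_{yy}=\zeta(1-\Pi_m)+O(2^m/K),\qquad \varphi_{xy}=-\zeta A_m+O(2^m/K).$$

We have $\Pi_m\ge0$ and $|A_m|\le2^m-1$. For large $K_0$, therefore,

$$\varphi_{xx}\le2,\qquad\varphi_{yy}\le2,\qquad|\varphi_{xy}|\le2^m,\qquad|\nabla\varphi_{xy}|\le C2^mK^m.\tag{19}$$

Next fix $y$. As a function of $(x,\theta_1,\dots,\theta_m)$, the expression $\zeta|A_m|$ is $C2^m$-Lipschitz in each argument. On an $x$-interval of length $K^{-m}$, the variable $\theta_m$ covers a full period, while the other arguments change by at most $2/K$ in total. Averaging independently over $\theta_m$ therefore changes the integral over $x\in[0,1]$ by at most $C2^m/K$. It also preserves the Lipschitz bounds. Repeating this for $\theta_{m-1},\dots,\theta_1$ and using (18), we obtain, for every $\xi$,

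$$\iint|\varphi_{xy}|\ge\frac{m-1}{16}-\frac{Cm2^m}{K}\ge\frac m{40}.\tag{20}$$

If $\xi$ is uniform on $[0,1]^m$, then $E\varphi_\xi=0$ identically, because $\tilde g$ has mean zero.

*The random table.* Let $Q\ge1$ be an integer, $M=4^mQ$ and $\tau=320\epsilon/m$. Tile $[1/4,3/4]^2$ by $M^2/4$ squares $B$ of side $1/M$, with lower left corners $(u_B,v_B)$. Give the squares independent uniform phases $\xi_B$, and define

$$H_*(u,v)=\tau\Big\{6u(1-u)v(1-v)+M^{-2}\sum_B\varphi_{\xi_B}\big(M(u-u_B),M(v-v_B)\big)\Big\}.$$

The first term in braces is concave in each variable, with both pure second derivatives at most $-9/4$ on $[1/4,3/4]^2$. By (19), $H_*$ is concave in each variable. Its mixed derivative is

$$h_*=\tau\{6(1-2u)(1-2v)+\psi\},$$

where $|\psi|\le2^m$, $E\psi=0$ and, by (20), $\iint|\psi|\ge m/160$. Since $\tau(6+2^m)<1$, the function $1+h_*$ is a positive density with uniform margins.

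Let $\pi$ consist of its integrals over the equally spaced $I\times J$ grid. Concavity of $H_*$ gives $\pi\in\mathcal M$. By (19), $h_*/\tau$ has Lipschitz constant at most $CM2^mK^m\le Qe^{Cm^2}$. So, if $\min(I,J)\ge Q\exp\{C\log^2(1/\epsilon)\}$ with $C$ large enough, averaging $h_*$ over cells reduces its $L_1$ norm by at most $\tau/2$. Therefore

$$\delta(\pi)\ge\tau\Big(\frac m{160}-\frac32-\frac12\Big)\ge\frac{\tau m}{320}=\epsilon.$$

*The second moment.* Let $\Lambda$ be the likelihood ratio of $n$ observations, averaged over the phases, relative to the uniform table. Let $h_*'$ be an independent copy of $h_*$. Discretization cannot increase the second moment of a likelihood ratio, so

$$E_0\Lambda^2\le E\Big(1+\iint h_*h_*'\Big)^n\le E\exp\Big(n\iint h_*h_*'\Big).$$

We have $\iint h_*h_*'=\tau^2(4+\sum_BZ_B)$, where the $Z_B$ are independent, have mean zero, and satisfy $|Z_B|\le C4^m/M^2$. Hoeffding's lemma gives

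$$E_0\Lambda^2\le\exp\big(4n\tau^2+Cn^2\tau^4/Q^2\big).\tag{21}$$

Take $Q=1$. If $n\le c\tau^{-2}$, the mixture is within $0.1$ of the null law in total variation, and no test has both errors at most $0.05$. Since $\tau^{-2}\asymp\epsilon^{-2}\log^2(1/\epsilon)$, the theorem follows. ∎

### 5.6 Proof of Theorem 3

By Lemmas 1 and 2, each batch classifies a given feature correctly with probability at least $0.99$. Reversing the categories only changes the sign of (3), so it does not affect the test. By Hoeffding's inequality, the majority vote errs with probability at most $1/(20S)$. A union bound proves the first assertion.

For the second, let $Y$ and all features be independent and uniform under $P_0$. Under $P_1$, choose one feature uniformly at random and give it a dependent table with $Y$, leaving the others independent. For $\mathcal M$ with $m\ge640$, use the random table of 5.5 with $Q=\lceil\sqrt{\log S}\rceil$. In the other cases, use the $2\times2$ table of 5.4.

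Under $P_0$, the likelihood ratios for different features are conditionally independent given the responses, each with conditional mean $1$. Thus

$$\chi^2(P_1\,\|\,P_0)=(E_0\Lambda^2-1)/S.$$

If $n\le cn_0\log S$, then $E_0\Lambda^2\le S^{1/10}$. This follows from (21) for the random table, and from $E_0\Lambda^2=(1+\epsilon^2)^n$ for the $2\times2$ table. Hence $\chi^2\le0.1$. No procedure can then return the empty set with probability at least $0.95$ under $P_0$ and a nonempty set with probability at least $0.95$ under $P_1$. ∎

### 5.7 Proof of Theorem 4

(a) Apply (6) with $Y=X$. Since $H(F_i,F_k)^2\le F_i(1-F_i)F_k(1-F_k)$, inequality (7) gives $\mathrm{dVar}^2(X)\le4$. The same holds for $Y$. Thus $\mathrm{dCor}\ge\mathrm{dCov}/2\ge c\kappa_1$ by Lemma 1, and Lemma 2 completes the proof.

(b) We take $Y$ to be a threshold function of $X$ and allow empty rows. Such tables are limits of positive tables in $\mathcal P_{ll}$, so by continuity it suffices to obtain strict inequalities for them. Write $d_{ik}=\|\mathbf u_i-\mathbf u_k\|$, and consider two configurations.

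First, suppose an even number $k$ of categories are equidistant. Let $X$ be uniform on them, and split them at the median. Then $\delta=1$ and $\mathrm{dCor}^2=(k-1)^{-1/2}$. Fix $k$ so that this is less than $\theta$.

Second, suppose three categories $i,i',i''$ have $d_{ii'}=0$ and $d_{ii''}=d_{i'i''}>0$. Give them probabilities $(1-s)/2$, $(1-s)/2$ and $s$, and put the threshold between $i$ and $i'$. Then $\delta=1-s^2$ and $\mathrm{dCor}^2=s/(1+s)$. Fix $0<s<\min(\theta,1/2)$.

By continuity and scale invariance, there is an $\eta\in(0,1)$, depending only on $\theta$, such that the conclusion holds in either of the following cases:

- some $k$ categories have all pairwise distances within a factor $1+\eta$ of each other;
- some three distinct categories satisfy $d_{ii'}\le\eta\,d_{ii''}$.

If the second case does not occur, all pairwise distances are within a factor $\eta^{-2}$ of each other. Color each pair $\{i,i'\}$ by $\lfloor\log d_{ii'}/\log(1+\eta)\rfloor$. The number of colors is bounded in terms of $\eta$. For large $I$, Ramsey's theorem gives $k$ categories whose pairs all have the same color, which is the first case. ∎
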